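\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{A Third-Best Guarantee for Competitive Persuasion with Independent Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n\ge 3$ senders designs a test of his own product, and a receiver takes the product with the highest posterior mean quality. Qualities are independent, with arbitrary and possibly different integrable priors. We show that in every equilibrium the expected quality of the chosen product is at least the expected \emph{third-highest} true quality in the market. The second-highest is not guaranteed. A receiver who takes $k$ of $n\ge 2k+1$ products is guaranteed, in expectation, the qualities ranked $k+2$ through $2k+1$, and no better set of $k$ ranks works in all markets. For symmetric equilibria with a common atomless prior on $[0,1]$ and senders who care only about being chosen, we also find exactly how many extra senders make up for concealment at every prior. With one winner, $2m$ strategic senders are at least as good as $m$ senders who must disclose everything.
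\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\section{Introduction}

Picture a buyer who must award a contract to one of $n$ suppliers. Nobody yet knows how good the products are. Each supplier commissions a test of his own product, and may make it as searching or as lenient as he likes. The buyer sees the tests and their results, and hires whoever looks best. The suppliers need not resemble one another: one may be an established firm with a predictable product, another a newcomer with a small chance of a breakthrough. How good is the product that the buyer ends up with?

There is reason for pessimism. A lone supplier can often pool good and bad outcomes until his test is worthless to the buyer. With many suppliers, each of whom hides something, it is natural to fear that the winner slides down the true ranking as the market grows. We show that, in terms of expected quality, he never slides below third place.

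Formally, $n$ senders have independent qualities with finite means. They simultaneously choose experiments about their own qualities, and a receiver selects the $k$ senders with the highest posterior means. Each sender wants to be selected, and his gain from selection may increase with his quality. Let $W$ be the expected total quality of those selected, and let $V_{(r)}$ be the $r$th highest true quality.

Our main result (Theorem \ref{main}) is that, for $n\ge 2k+1$, every equilibrium satisfies
\[
W\ \ge\ \E\big[V_{(k+2)}+\dots+V_{(2k+1)}\big].
\]
With one winner, this reads $W\ge \E V_{(3)}$. There is no multiplicative constant and no error term, and the priors need not be identical, continuous, bounded or nonnegative. The ranks cannot be improved: every weighted average of order statistics that puts positive weight on one of the top $k+1$ ranks fails as a guarantee per winner in some market (Theorem \ref{sharp}).

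More is true of symmetric equilibria when the senders share an atomless prior on $[0,1]$ and care only about selection (Theorem \ref{common}). With one winner, the receiver then gets at least the midpoint of $\E V_{(1)}$ and $\E V_{(2)}$. For $k\le m<n$, a market with $n$ strategic senders is, at every such prior, at least as good as one with $m$ fully transparent senders if and only if
\[
n-m\ \ge\ (n-k)\binom{n}{k}^{2}\Big/\binom{2n}{2k}.
\]

\subsection{Applications and Discussion}

Our starting point is the game of Hulko and Whitmeyer \cite{HW}, in which $n$ players choose distributions on $[0,1]$ with a given common mean and the highest draw wins. This is competitive persuasion with a common binary prior. Related games describe schools that choose grading policies \cite{BC}, firms that face boundedly rational consumers \cite{Spiegler}, and candidates who make campaign promises \cite{Myerson}. Hulko and Whitmeyer solve for the symmetric equilibrium and show that it approaches full revelation as $n$ grows. They present their game as a step toward the problem with general priors, and they raise the case of $k$ winners without solving it. We ask what remains of their conclusion, that competition protects the buyer, in that general problem and at a fixed market size.

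Later work has gone well beyond binary priors. For identical senders and one winner, Au and Kawai \cite{AK} and Hwang, Kim and Boleslavsky \cite{HKB} characterize symmetric equilibria and obtain full disclosure in the limit. Du, Tang, Wang and Zhang \cite{Du} give existence and characterization results for heterogeneous priors, and note that existence can fail when priors have atoms. We do not study existence. Our guarantee applies to whatever equilibria a market has. A different literature, including \cite{GK,RC}, lets all senders test one common state. Here no sender can expose what a rival conceals.

The closest paper is that of Banerjee, Munagala, Shen and Wang \cite{BMSW}, from whom we take the model with $k$ winners and quality-dependent gains. For nonnegative qualities, they bound the ratio of the full-information payoff to the equilibrium payoff by $22.19$. They obtain a lower bound of $2$ from the binary game, and show that the ratio is unbounded if qualities can be negative. Our guarantee is of a different kind. It does not depend on where quality zero is placed, and it bounds the receiver's loss by the gaps among the best few products. Its proof also gives the ratio $2+1/k$ (Corollary \ref{ratio}). The comparison between more senders and mandatory disclosure follows the spirit of Bulow and Klemperer \cite{BK}, who compare more bidders with an optimal auction.

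We prove the main theorem without solving for equilibrium. A sender who hides a high quality behind a low posterior mean could instead gamble on a higher one. If he declines, his chance of winning must rise slowly above his current position. This is the familiar supporting-line logic of persuasion \cite{KG,DM}. But a slowly rising chance of winning means that the leading posterior means lie far apart, which benefits the receiver. The new step is to show that, summed over senders, this benefit pays for everything hidden outside the top $k+1$ positions.

\subsection{Formulating the Problem}

Fix integers $1\le k<n$. Sender $i$ has a real-valued quality $V_i$ with prior $F_i$. The qualities are independent, and $\E|V_i|<\infty$. We identify the result of an experiment with the posterior mean that it induces.

\begin{definition}
A \emph{strategy} for sender $i$ is a joint distribution of $V_i\sim F_i$ and a \emph{score} $X_i$ such that $\E[V_i\mid X_i]=X_i$.
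\end{definition}

The pairs $(V_i,X_i)$ are independent across senders. The receiver ranks the senders by score, breaks ties uniformly at random, and selects the first $k$. Sender $i$ receives the \emph{stake} $u_i(V_i)$ if he is selected and $0$ otherwise. We assume that $u_i$ is nonnegative and nondecreasing, that $\E u_i(V_i)<\infty$, and that $u_i(v)>0$ for $v>\inf\operatorname{supp}F_i$. Stakes are \emph{constant} if every $u_i\equiv1$. Equilibrium means Nash equilibrium. A lottery over experiments, observed by the receiver, is again an experiment, so mixed strategies are included.

Write $V_{(1)}\ge\dots\ge V_{(n)}$ and $X_{(1)}\ge\dots\ge X_{(n)}$ for the ordered qualities and scores. The receiver's payoff, and her payoff under full information, are
\[
W=\E\sum_{r=1}^{k}X_{(r)}\qquad\text{and}\qquad W^*=\E\sum_{r=1}^{k}V_{(r)}.
\]

\begin{remark}\label{binary}
If $V_i$ takes two values, then the score can have any distribution on the interval between them with mean $\E V_i$, as in \cite{HW}. If $V_i$ takes one value, then sender $i$ acts as an outside option.
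\end{remark}

\section{The \texorpdfstring{$n$}{n}-Sender Game}

We begin with two lemmata. The first limits what a sender hides in equilibrium. The second concerns the number of scores above a given level.

Any strategy can be refined, without changing the score, so that each posterior has at most two points. The construction is the standard one from Skorokhod embedding \cite[Chapter 14]{Kallenberg}. Let $\nu$ be the law of $V_i$ given $X_i=y$. If $V_i=y$, put $a=b=y$. If $V_i>y$, put $b=V_i$ and draw $a<y$ with probability proportional to $(y-a)\nu(da)$. If $V_i<y$, put $a=V_i$ and draw $b>y$ with probability proportional to $(b-y)\nu(db)$. The two normalizing constants agree because $\nu$ has mean $y$.

We call $(y,a,b)$ the sender's \emph{signal}, and say that it is \emph{pooling} if $a<y<b$. Given a pooling signal, $V_i$ equals $b$ with probability $(y-a)/(b-a)$ and equals $a$ otherwise.

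Let $R_i$ be the $k$th highest score among the rivals of $i$, let $H_i$ be its cdf, and let $h_i(y)$ be the probability that $i$ is selected with score $y$. Then $H_i(y-)\le h_i(y)\le H_i(y)$.

\begin{lemma}\label{split}
In any equilibrium, almost every pooling signal $(y,a,b)$ of sender $i$ satisfies $H_i(y-)=h_i(y)=H_i(y)$ and
\begin{equation}\label{line}
H_i(z)-H_i(y)\ \le\ \frac{h_i(y)}{y-a}\,(z-y)\qquad\text{for all } z\in[y,b).
\end{equation}
\end{lemma}

\begin{proof}
Fix a rational $z$, and consider a pooling signal with $y<z<b$. Put $\pi=(y-a)/(b-a)$ and $t=(y-a)/(z-a)$, so that $\pi<t<1$. The sender can divide this signal in two. One part contains all of state $b$ together with mass $t-\pi$ of state $a$, and has mean $z$. The other part reveals $a$. His conditional payoff is then at least
\[
h_i(z)\big[\pi u_i(b)+(t-\pi)u_i(a)\big]\ \ge\ t\,h_i(z)\big[\pi u_i(b)+(1-\pi)u_i(a)\big],
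\]
because $u_i(b)\ge u_i(a)$. Without the division, he gets $h_i(y)$ times the last bracket, which is positive. The signals with $t\,h_i(z)>h_i(y)$ must therefore have probability zero, or he would gain by dividing exactly those.

Discard these null sets for all rational $z$. Since $H_i(z)\le h_i(z')$ whenever $z<z'$, limits from the right give
\[
H_i(z)\le h_i(y)\,\frac{z-a}{y-a}\qquad\text{for all } z\in[y,b).
\]
At $z=y$ this yields $h_i(y)=H_i(y)$, and \eqref{line} follows. A sender whose score equals $R_i$ loses with positive probability, so $h_i(y)=H_i(y)$ forces $\Pr(R_i=y)=0$.
\end{proof}

For a finite vector $q$ of probabilities, let $Z_q$ be a sum of independent Bernoulli variables with these means. When $\Pr(Z_q\le k-1)>0$, define
\[
\rho(q)=\frac{\Pr(Z_q=k)}{\Pr(Z_q=k-1)},\qquad\text{with } 0/0=0.
\]

\begin{lemma}\label{count}
Suppose that $\Pr(Z_q\le k-1)>0$ and that $q'\le q$ coordinatewise. Then $\rho(q)$ is finite, and
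\begin{enumerate}[label=\textup{(\alph*)}]
\item $\rho(q')\le\rho(q)$;
\item $\Pr(Z_{q'}\le k)-\Pr(Z_q\le k)\le\rho(q)\big[\Pr(Z_{q'}\le k-1)-\Pr(Z_q\le k-1)\big]$;
\item $\rho(q)\,\E(k-Z_q)^+\le\E\big[Z_q\one\{Z_q\le k\}\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three parts follow from Newton's inequalities. See Appendix \ref{app:count}.
\end{proof}

\subsection{Arbitrary Priors}

Let the \emph{shortlist} $L$ consist of the first $k+1$ senders in the receiver's ranking. The theorem says that she would not trade her winners for the right to choose, with full information, among everyone off the shortlist.

\begin{theorem}\label{main}
Let $n\ge 2k+1$, and let the qualities be independent and integrable. In every equilibrium,
\[
W\ \ge\ \E\max_{\substack{S\cap L=\emptyset\\ |S|=k}}\ \sum_{i\in S}V_i\ \ge\ \E\sum_{r=k+2}^{2k+1}V_{(r)}.
\]
In particular, $W\ge\E V_{(3)}$ when $k=1$.
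\end{theorem}

\begin{proof}
The second inequality holds because the $j$th highest quality outside a set of $k+1$ senders is at least $V_{(k+1+j)}$. For the first, define
\[
v_0=\inf\{v:\Pr(X_{(k)}\le v)>0\}\in[-\infty,\infty),\qquad \tau=\max\{X_{(k+1)},v_0\}.
\]
Almost surely $X_{(k+1)}\le\tau\le X_{(k)}$, so $\tau$ is integrable. We prove that, for every $n>k$,
\begin{equation}\label{key}
\E\sum_{i\notin L}(V_i-\tau)^+\ \le\ \E\sum_{r=1}^{k}\big(X_{(r)}-\tau\big)\ =\ W-k\,\E\tau.
\end{equation}
This suffices, since any $k$ senders outside $L$ have total quality at most $k\tau+\sum_{i\notin L}(V_i-\tau)^+$. If $n=k+1$, the left side of \eqref{key} is zero, so assume that $n\ge k+2$.

Let $N(v)$ be the number of scores above $v$, and let $N_i(v)$ be the number of these that belong to rivals of $i$. Both are sums of independent Bernoulli variables. Write $\rho(v)$ and $\rho_i(v)$ for their ratios from Lemma \ref{count}. The first is defined for $v>v_0$, and the second wherever $H_i(v)>0$. Let $R_i'$ be the $(k+1)$th highest rival score, with cdf $K_i$. Then
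\[
H_i(v)=\Pr\big(N_i(v)\le k-1\big),\qquad K_i(v)=\Pr\big(N_i(v)\le k\big).
\]
We have $H_i(v)>0$ for $v>v_0$. By Lemma \ref{count}(a), $\rho_i$ is nonincreasing, and $\rho_i(v)\le\rho(v)$ for $v>v_0$.

\medskip
\noindent\emph{Step 1: one signal.} Put $\ell_i=(V_i-\tau)^+\one\{i\notin L\}$. We claim that, for almost every signal of sender $i$,
\begin{equation}\label{signal}
\E[\ell_i\mid y,a,b]\ \le\ h_i(y)\int_{\max\{y,v_0\}}^{\infty}\rho(v)\,dv.
\end{equation}
If $i\notin L$, then $X_{(k+1)}=R_i'\ge y$. Hence $\ell_i>0$ requires that the signal is pooling, that $V_i=b>v_0$, and that $y\le R_i'<b$. In that case $\ell_i\le b-y$. We may thus restrict attention to pooling signals with $b>v_0$, for which independence gives
\begin{equation}\label{upside}
\E[\ell_i\mid y,a,b]\ \le\ \frac{y-a}{b-a}\,(b-y)\Pr(y\le R_i'<b)\ \le\ (y-a)\big[K_i(b-)-K_i(y-)\big].
\end{equation}

Since $b>v_0$, the function $H_i$ is positive somewhere in $[y,b)$. Lemma \ref{split} then gives $H_i(y-)=H_i(y)>0$. This has two consequences. First, $K_i(y-)=K_i(y)$, by Lemma \ref{count}(b) with $q_j=\Pr(X_j\ge y)$ and $q_j'=\Pr(X_j>y)$ for $j\ne i$. Second, $y\ge v_0$, because
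\[
\Pr(X_{(k)}\le y)\ge\Pr(X_i\le y)\,H_i(y)
\]
and $\Pr(X_i\le y)>0$ for almost every realized score $y$.

Put $\sigma=h_i(y)/(y-a)$, and take points $y=z_0<z_1<\dots<z_M<b$. Then
\[
K_i(z_M)-K_i(y)\ \le\ \sum_{j=1}^{M}\rho_i(z_{j-1})\big[H_i(z_j)-H_i(z_{j-1})\big]\ \le\ \sigma\sum_{j=1}^{M}\rho_i(z_{j-1})(z_j-z_{j-1}).
\]
The first inequality is Lemma \ref{count}(b). The second is summation by parts: the weights $\rho_i(z_{j-1})$ are nonnegative and nonincreasing, and \eqref{line} compares the partial sums of the increments. Refining the partition and letting $z_M\uparrow b$, we obtain
\[
K_i(b-)-K_i(y-)\ \le\ \sigma\int_y^b\rho_i(v)\,dv\ \le\ \sigma\int_y^\infty\rho(v)\,dv.
\]
Substitution into \eqref{upside} proves \eqref{signal}.

\medskip
\noindent\emph{Step 2: all senders.} Exactly $(k-N(v))^+$ of the selected senders have scores at most $v$. Take expectations in \eqref{signal} and sum over $i$. Tonelli's theorem and Lemma \ref{count}(c) give
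\begin{align*}
\E\sum_i\ell_i
&\le\int_{v_0}^\infty\rho(v)\sum_i\Pr(i\text{ is selected},\ X_i\le v)\,dv\\
&=\int_{v_0}^\infty\rho(v)\,\E\big(k-N(v)\big)^+dv
\ \le\ \int_{v_0}^\infty\E\big[N(v)\one\{N(v)\le k\}\big]\,dv.
\end{align*}
The conditions $v\ge v_0$ and $N(v)\le k$ together say that $v\ge\tau$. So the last integral equals
\[
\E\int_\tau^\infty N(v)\,dv=\E\sum_{r=1}^k\big(X_{(r)}-\tau\big),
\]
which proves \eqref{key}.
\end{proof}

Equilibrium entered only through Lemma \ref{split}. The theorem therefore holds at every strategy profile in which no sender gains by revealing \emph{more}.

Our first corollary gives a rate for the large-market conclusion of \cite{HW}, in terms of the receiver's payoff and without symmetry.

\begin{corollary}
Let $k=1$ and $n\ge3$. In every equilibrium, $W^*-W\le\E[V_{(1)}-V_{(3)}]$. If every prior is supported on $[0,1]$ and has a density of at least $d>0$ there, then
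\[
W^*-W\le\frac{3}{d\,(n+1)}.
\]
\end{corollary}

\begin{proof}
The first bound restates Theorem \ref{main}. For the second, couple the qualities with independent uniform variables $U_i$ so that $1-V_i\le U_i/d$. The third smallest $U_i$ has mean $3/(n+1)$.
\end{proof}

\begin{corollary}\label{ratio}
If qualities are nonnegative, then every equilibrium satisfies $W^*\le(2+1/k)\,W$. For no $k$ can the factor be lowered below $2$.
\end{corollary}

\begin{proof}
Since $\tau\ge0$, the best $k$ products have total quality at most
\[
\sum_{i\in L}V_i+k\tau+\sum_{i\notin L}(V_i-\tau)^+.
\]
The first sum has mean $\E\sum_{r\le k+1}X_{(r)}\le(1+1/k)W$. By \eqref{key}, the rest has mean at most $W$.

For the lower bound, let $k$ senders have known quality $1-\epsilon$. Let $k$ others have quality $1/\epsilon$ with probability $\epsilon$ and $0$ otherwise. If the latter reveal nothing, they are always selected, so this is an equilibrium. Here $W=k$, while $W^*\to2k$ as $\epsilon\to0$.
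\end{proof}

\subsection{No Better Rank}

If the suppliers competed in prices under full information, a buyer of one product would keep the second-highest quality. Competition in information can leave her with less. In the example below, one incumbent wins so often that he has no reason to reveal anything, and his rivals reveal just enough to edge past him.

\begin{theorem}\label{sharp}
Let $s\ge k+1$ and $n\ge s+k+3$. Let $\alpha_1,\dots,\alpha_s\ge0$ sum to $k$, with $\alpha_j>0$ for some $j\le k+1$. There are independent bounded qualities and an equilibrium with constant stakes in which
\[
W<\sum_{r=1}^{s}\alpha_r\,\E V_{(r)}.
\]
Consequently, for a set $S$ of $k$ distinct ranks, $W\ge\E\sum_{r\in S}V_{(r)}$ holds in all equilibria of all markets with $n>k$ and $n\ge\max S$ if and only if $\min S\ge k+2$.
\end{theorem}

\begin{proof}
Take $\epsilon>0$ small, and put $\lambda=\epsilon^k$, $\delta=\epsilon^{k+1}$ and $c=1/(2k+2)$. There are four kinds of senders.
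\begin{enumerate}[label=\textbf{\arabic*})]
\item Each of $k+1$ \emph{challengers} has score $\lambda-1$ with probability $1-\epsilon$. Otherwise his score lies in $(0,\lambda)$, with $\Pr(X_i>x)=(\lambda-x)^{1/k}$ for $x\in[0,\lambda]$. His quality takes the values $\lambda-1$ and $1$, and has the same mean as this score. The strategy is feasible by Remark \ref{binary}, and $\Pr(V_i=1)\ge\epsilon(1-\lambda)/(2-\lambda)\ge\epsilon/3$.
\item An \emph{incumbent} has quality $c$ or $-c$ with equal probability, and reveals nothing.
\item A \emph{backup} has quality uniform on $[-\delta,0]$, and reveals it.
\item The other $n-k-3\ge s$ senders have known quality $-\delta$.
\end{enumerate}

We check that this is an equilibrium. The last group has no choice to make. Under any strategy, the backup's score lies in $(-\delta,0)$ almost surely, and his chance of winning is constant there. For each remaining sender, it is enough to find an affine function that dominates his chance of winning at all feasible scores and equals it almost surely under his strategy. This is because all of his strategies have the same mean. Note that a score below $-\delta$ never wins.

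For a challenger, use $1-\lambda+x$. At $x\in(0,\lambda]$, he loses exactly when all $k$ other challengers are above him, so equality holds. It also holds at $x=\lambda-1$. Domination is immediate for $x>\lambda$, for $x=0$, and for $\lambda-1\le x<-\delta$. At $x\in[-\delta,0)$, he is below the incumbent and loses whenever at least $k-1$ other challengers have positive scores. For small $\epsilon$, he then wins with probability at most
\[
1-\epsilon^k-k\epsilon^{k-1}(1-\epsilon)\ \le\ 1-\lambda-\delta.
\]

For the incumbent, use $\phi(x)=1-\kappa(\lambda-x)$, where $\kappa=k+1-k\epsilon$. At $x\in[0,\lambda]$, he loses when at least $k$ challengers are above him. This has probability
\[
(\lambda-x)\big[k+1-k(\lambda-x)^{1/k}\big]\ \ge\ \kappa(\lambda-x),
\]
with equality at $x=0$. For $x>\lambda$, we have $\phi(x)>1$. At $x\in[-\delta,0)$, he wins with probability at most
\[
\phi(0)-\frac{|x|}{\delta}\Pr\big(\Bin(k+1,\epsilon)=k-1\big).
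\]
The binomial probability has order $\epsilon^{k-1}$, so it exceeds $\kappa\delta$ for small $\epsilon$, and the display is at most $\phi(x)$. Finally, $\phi(-c)\ge\frac12-(k+1)\lambda\ge0$, which covers $x\in[-c,-\delta)$.

Only challengers have positive scores, so $W\le(k+1)\epsilon\lambda=(k+1)\epsilon^{k+1}$. On the other hand, $V_{(r)}\ge-\delta$ for all $r\le s$, and $V_{(k+1)}\ge c$ whenever the incumbent and $k$ given challengers have high quality. Thus
\[
\sum_{r=1}^s\alpha_r\,\E V_{(r)}\ \ge\ \frac{\alpha_j\,c}{2}\Big(\frac{\epsilon}{3}\Big)^k-k\epsilon^{k+1},
\]
which exceeds $W$ for small $\epsilon$. The last assertion follows from this and Theorem \ref{main}.
\end{proof}

\subsection{A Common Prior}

In this subsection, stakes are constant and all senders have the same atomless prior $F$ on $[0,1]$. As in \cite{HW}, we consider symmetric equilibria. Let $W_m^*$ be the receiver's payoff when she selects $k$ of $m$ senders under full information, and define
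\begin{equation}\label{gamma}
\gamma=\frac{n-k}{n}\binom{n}{k}^{2}\Big/\binom{2n}{2k}.
\end{equation}

\begin{theorem}\label{common}
Suppose that stakes are constant.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $k\le m<n$. The inequality $W\ge W_m^*$ holds for every atomless common prior on $[0,1]$ and every symmetric equilibrium with $n$ senders if and only if $m\le(1-\gamma)n$.
\item If $k=1$, then every such equilibrium satisfies
\[
W\ \ge\ \frac{n}{2n-1}\,\E V_{(1)}+\frac{n-1}{2n-1}\,\E V_{(2)},
\]
and no weight can be shifted from $V_{(2)}$ to $V_{(1)}$.
\end{enumerate}
\end{theorem}

For $k=1$, the condition in (a) is $m\le n^2/(2n-1)$. So $n=2m$ always suffices, and for $m\ge2$ no smaller $n$ does. With many winners, far fewer extra senders are needed. By Stirling's formula, $\gamma n\sim\sqrt{n(n-k)/(\pi k)}$ as $k$ and $n-k$ grow. For instance, a receiver with $50$ places does at least as well with $100$ strategic applicants as with $94$ transparent ones.

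The proof needs some notation. Let $G$ be the equilibrium cdf of scores, and write $\bar F=1-F$ and $\bar G=1-G$. Put
\[
w(p)=\Pr\big(\Bin(n-1,p)\le k-1\big),\qquad A_j(p)=\E\min\{\Bin(j,p),k\},\qquad A=A_n.
\]
Each $A_j$ is concave, $A'=nw$, and
\[
W=\int_0^1A(\bar G(x))\,dx,\qquad W_m^*=\int_0^1A_m(\bar F(x))\,dx.
\]
Also, $w(p)=\Pr(P>p)$, where $P$ has the $\mathrm{Beta}(k,n-k)$ distribution, with mean $k/n$. If $P'$ is an independent copy of $P$, then Appendix \ref{app:gini} shows that
\begin{equation}\label{gini}
\E(P-P')^+=\gamma\,\E P.
\end{equation}
That is, $\gamma$ is the Gini coefficient of $P$. Finally, put $\hat A(p)=A(p)-\gamma n\,p\,w(p)$.

The next lemma describes the alternation of disclosure and pooling, which is known for one winner \cite{HKB} and has a counterpart in large matching markets \cite{OS}.

\begin{lemma}\label{pools}
The distribution $G$ is atomless, and its support is an interval $[\underline x,\overline x]$. There are disjoint open intervals, called pools, with the following properties. Each pool is either $(s,t)$ with $\underline x\le s<t<\overline x$, or $(s,1)$ with $\underline x\le s<\overline x$. On the part of each pool inside $[\underline x,\overline x]$, the function $w(\bar G(x))$ is affine. The functions $\bar F$ and $\bar G$ have the same integral over each pool, and agree almost everywhere outside the pools.
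\end{lemma}

\begin{proof}
See Appendix \ref{app:pools}.
\end{proof}

\begin{lemma}\label{beta}
Let $Y$ have the law of $P$ conditioned on a nonempty open interval $J\subseteq(0,1)$. Then $\E A(Y)\ge\hat A(\E Y)$. If the left endpoint of $J$ is $0$, then also $\E A(Y)\ge(1-\gamma)n\,\E Y$, with equality for $J=(0,1)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:beta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{common}]
Let $\Psi$ be continuous and concave on $[0,1]$, with $\Psi(0)=0$ and $\Psi\le\hat A$. We first show that
\begin{equation}\label{psi}
\int_0^1\Psi(\bar F(x))\,dx\ \le\ \int_0^1A(\bar G(x))\,dx=W.
\end{equation}
Outside the pools, $\Psi(\bar F)=\Psi(\bar G)\le A(\bar G)$ almost everywhere.

If $x$ is uniform on a pool $(s,t)$ with $t<\overline x$, then $w(\bar G(x))$ is uniform on an interval. So $Y=\bar G(x)$ has the law of $P$ conditioned on an interval. By Jensen's inequality and Lemmata \ref{pools} and \ref{beta}, the average of $\Psi(\bar F)$ over the pool is at most
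\[
\Psi(\E Y)\le\hat A(\E Y)\le\E A(Y),
\]
and the last term is the average of $A(\bar G)$.

For a pool $(s,1)$, note that concavity gives $\Psi(p)\le\hat A'(0)\,p=(1-\gamma)np$. If $x$ is uniform on $(s,\overline x)$, then $\bar G(x)$ has the law of $P$ conditioned on $(0,\bar G(s))$. The second part of Lemma \ref{beta} gives
\[
\int_s^1\Psi(\bar F)\ \le\ (1-\gamma)n\int_s^1\bar F\ =\ (1-\gamma)n\int_s^{\overline x}\bar G\ \le\ \int_s^{\overline x}A(\bar G).
\]
This proves \eqref{psi}.

For $j<n$, we have $A_{j+1}(p)-A_j(p)=p\Pr(\Bin(j,p)\le k-1)\ge p\,w(p)$. So $n-m\ge\gamma n$ implies $A_m\le\hat A$, and the choice $\Psi=A_m$ proves sufficiency in (a).

If $k=1$, then $\gamma=(n-1)/(2n-1)<1/2$, and
\[
\hat A(p)=(1-\gamma)\Pr\big(\Bin(n,p)\ge1\big)+\gamma\Pr\big(\Bin(n,p)\ge2\big).
\]
Its second derivative is $n(n-1)(1-p)^{n-3}\big[(2\gamma-1)(1-p)-\gamma(n-2)p\big]\le0$. The choice $\Psi=\hat A$ proves the inequality in (b).

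For the converses, we use the equilibrium of the game in which only the mean is constrained; compare \cite{Myerson}. For $k=1$, it is the equilibrium of \cite{HW}, whose payoff is computed in \cite{BMSW}. Take $T,\eta\in(0,1)$ and let $X=T\,w(U)$ with $U$ uniform on $[0,1]$, so that $\mu=\E X=Tk/n$. Given $X$, let $B$ be Bernoulli with mean $X$, and put
\[
V=(1-\eta)B+\eta X.
\]
Then $V$ is atomless on $[0,1]$, and $\E[V\mid X]=X$. If all rivals use the score $X$, then a score $x$ wins with probability $\min\{x/T,1\}$. No strategy earns more than $\mu/T=k/n$, so this is a symmetric equilibrium. By Lemma \ref{beta},
\[
W=T\,\E A(P)=(1-\gamma)n\mu.
\]
Meanwhile $W_m^*\ge(1-\eta)A_m(\mu)$, and $A_m(\mu)/\mu\to m$ as $T\to0$. For small $T$ and $\eta$, the inequality $W\ge W_m^*$ therefore fails if $m>(1-\gamma)n$. When $k=1$, the same estimate for $\E V_{(1)}=W_n^*$ shows that the weight on $V_{(1)}$ cannot exceed $1-\gamma$.
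\end{proof}

\section{Brief Discussion}

A receiver who knows that qualities are independent can bound the cost of strategic disclosure without solving the game. In expectation, it is at most the cost of having the two best products withdrawn and then choosing among the others with full information. This holds whatever the size of the market and however unequal the senders. With identical senders, under the assumptions of Theorem \ref{common}, the cost is at most that of losing half of an even-sized market. The worst case there is approached by the binary game of \cite{HW}.

Independence cannot be dropped. Let $k=1$ and $n\ge3$, and let $\theta$ equal $1$ with a small probability $\eta$ and $0$ otherwise. Sender $1$ has quality $\theta$. Every other sender has quality $1/2$ if $\theta=1$. If $\theta=0$, each of them independently has quality $1/2$ with probability $\eta^2$ and $0$ otherwise. Senders test only their own qualities, and the receiver updates on all results.

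If nobody discloses, sender $1$ always wins, and no other sender $i$ can gain by deviating. Indeed, $\E[V_1-V_i\mid V_i=1/2]>0$ and $\E[V_1-V_i\mid V_i=0]=0$, so sender $1$ beats $i$ after any result that leaves $V_i=1/2$ possible. After a result that reveals $V_i=0$, a third sender beats $i$. In this equilibrium $W=\eta$, although $\liminf_{n\to\infty}\E V_{(r)}\ge1/2$ for every fixed $r$. Under correlation, then, no fixed rank is guaranteed.

For one winner, Theorems \ref{main} and \ref{sharp} determine exactly which weighted averages of finitely many ranks are guaranteed in all markets. For $k\ge2$, they do so for sums of $k$ distinct ranks. We have not settled whether the stronger bound $W\ge k\,\E V_{(k+2)}$ holds. Theorem \ref{sharp} shows that nothing beyond it is possible.

\appendix

\section{Appendix}

\subsection{Lemma \ref{count} Proof}\label{app:count}

\begin{proof}
Write $p_j=\Pr(Z_q=j)$ and $p_j'=\Pr(Z_{q'}=j)$. The support of $Z_q$ is an interval of integers. So if $\Pr(Z_q\ge k)>0$, then both $p_{k-1}$ and $p_k$ are positive. In all cases, $\rho(q)$ is finite and $p_k=\rho(q)p_{k-1}$. The same holds for every vector below $q$.

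Let $M$ be the length of $q$. The generating polynomial of $Z_q$ has only real roots, so Newton's inequalities \cite[Section 2.22]{HLP} say that $p_j/\binom Mj$ is log-concave in $j$. It follows that $j!\,p_j$ and $p_j$ are log-concave.

For (a) and (b), suppose first that $q'$ is obtained by lowering one coordinate of $q$ by $\Delta$. Let $(s_j)$ be the law of the sum of the other Bernoulli variables, with $s_{-1}=0$. Expanding gives
\[
p_kp'_{k-1}-p_{k-1}p'_k=\Delta\,\big(s_{k-1}^2-s_ks_{k-2}\big)\ge0.
\]
If $p'_k=0$, then (a) is trivial. Otherwise $p_{k-1}$ and $p'_{k-1}$ are positive, and division gives (a). Lowering the coordinates one at a time proves (a) in general.

For a change in one coordinate, the two differences in (b) are $\Delta s_k$ and $\Delta s_{k-1}$. Applying (a) with that coordinate set to zero gives $s_k\le\rho(q)s_{k-1}$, as required. For general $q'$, add these inequalities along the coordinate changes, and use (a) to bound each intermediate ratio by $\rho(q)$.

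For (c), log-concavity of $j!\,p_j$ gives $(j+1)p_{j+1}\ge k\rho(q)p_j$ for $0\le j\le k-1$. Summing over $j$,
\[
\E\big[Z_q\one\{Z_q\le k\}\big]\ \ge\ k\rho(q)\Pr(Z_q\le k-1)\ \ge\ \rho(q)\,\E(k-Z_q)^+.\qedhere
\]
\end{proof}

\subsection{Lemma \ref{pools} Proof}\label{app:pools}

\begin{proof}
If $G$ had an atom at $y$, then $\Pr(R_i=y)>0$. By Lemma \ref{split}, almost no signal with score $y$ would be pooling, so $F$ would have an atom at $y$. Hence $G$ is atomless, and the chance of winning is the continuous function $H=w\circ\bar G$. Let $\underline x$ and $\overline x$ be the endpoints of the support of $G$.

Take $y_1<y_2$ in the support. Between them, $H$ lies weakly below its chord. Otherwise, by continuity, a sender would gain by merging small masses of scores near $y_1$ and $y_2$ in suitable proportions. If the support had a gap $(y_1,y_2)$, then $0=H(\underline x)<H(y_1)=H(y_2)$, which would put $H(y_1)$ above the chord from $\underline x$ to $y_2$. So the support is $[\underline x,\overline x]$, and $H$ is convex and strictly increasing there.

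A pooling signal $(y,a,b)$ can be divided into any two scores $y_1,y_2$ with $a\le y_1<y<y_2\le b$. For almost every such signal, $\underline x<y<\overline x$ and $H(y)$ lies weakly above all the corresponding chords. (Consider rational pairs first, and then use continuity.) Together with convexity, this makes $H$ affine on $[a,b]\cap[\underline x,\overline x]$. Moreover, $a\ge\underline x$. Otherwise $H(a)=H(\underline x)=0$, and the chord from $a$ to $\min\{b,\overline x\}$ would pass strictly above $H(y)$.

Define the pools to be the maximal open subintervals of $(\underline x,\overline x)$ on which $H$ is affine, except that an interval ending at $\overline x$ is extended to end at $1$. For almost every pooling signal, $(a,b)$ lies within one pool. Now consider
\[
D(x)=\E(V_i-x)^+-\E(X_i-x)^+=\int_x^1(\bar F-\bar G).
\]
A signal contributes to $D(x)$ only if $a<x<b$. Thus $D$ vanishes outside the pools, and in particular at their endpoints, which gives the equality of integrals. Since $D$ is Lipschitz, $D'=\bar G-\bar F$ vanishes almost everywhere on the set where $D=0$.
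\end{proof}

\subsection{Lemma \ref{beta} Proof}\label{app:beta}

\begin{proof}
Let $f$ be the density of $P$, and let $Y'$ be an independent copy of $Y$. Put
\[
\bar p=\E Y,\qquad g=\E(Y-Y')^+,\qquad d=\E(\bar p-Y)^+=\E(Y-\bar p)^+.
\]
The density of $Y$ is log-concave. Hence so are its cdf $\Phi$, its survival function $1-\Phi$, and their integrals over the left and right tails, respectively \cite{BB}. We establish three bounds.

First, $\Pr(Y>\bar p)\ge1/e$. This is Gr\"unbaum's inequality in one dimension. It follows from Jensen's inequality, since $\log(1-\Phi(\bar p))\ge\E\log(1-\Phi(Y))=-1$.

Second, $g\le3d/2$. Let $\Lambda(x)=\int_0^x\Phi$, so that $\Lambda(\bar p)=d$. By log-concavity, $\Phi/\Lambda$ is nonincreasing where $\Lambda>0$. Therefore
\[
\int_0^{\bar p}\Phi^2\ \ge\ \frac{\Phi(\bar p)}{d}\int_0^{\bar p}\Lambda\Lambda'\ =\ \Phi(\bar p)\,\frac d2.
\]
In the same way, $\int_{\bar p}^1(1-\Phi)^2\ge(1-\Phi(\bar p))\,d/2$. It follows that
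\[
g=\int_0^1\Phi(1-\Phi)=2d-\int_0^{\bar p}\Phi^2-\int_{\bar p}^1(1-\Phi)^2\ \le\ \frac{3d}{2}.
\]

Third, $g\le\gamma\bar p$. The density $\psi$ of $\log P$ is proportional to $e^{kt}(1-e^t)^{n-k-1}$ on $t<0$, and is log-concave. Let $Q$ be the quantile function of $\log P$. Then $I=\psi\circ Q=1/Q'$ is positive and concave on $(0,1)$, because $I'=(\psi'/\psi)\circ Q$ is nonincreasing. The quantile function of $\log Y$ is $Q(u_0+\beta u)$, where $\beta=\Pr(P\in J)$ and $0\le u_0\le1-\beta$. Concavity and positivity give $I(u_0+\beta u)\ge\beta I(u)$, so $Q(u_0+\beta u)-Q(u)$ is nonincreasing.

Thus the ratio $Q_Y/Q_P$ of the quantile functions of $Y$ and $P$ is nonincreasing. Under the probability measure proportional to $Q_P(u)\,du$, it has nonpositive covariance with $2u-1$. By \eqref{gini},
\[
\frac g{\bar p}=\frac{\int_0^1(2u-1)Q_Y(u)\,du}{\int_0^1Q_Y(u)\,du}\ \le\ \frac{\int_0^1(2u-1)Q_P(u)\,du}{\int_0^1Q_P(u)\,du}=\gamma.
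\]

We now combine the bounds. Since $A(0)=0$, $A'(0)=n$ and $A''=-nf$,
\begin{equation}\label{taylor}
A(p)=np-n\int_0^1(p-t)^+f(t)\,dt.
\end{equation}
The difference $\E(Y-t)^+-(\bar p-t)^+$ vanishes for $t\notin J$, and on $J$ the density of $Y$ is $f/\beta$. Hence
\[
A(\bar p)-\E A(Y)=n\beta\,(g-d)\ \le\ \frac{n\beta g}{3}\ \le\ n g\,\beta\Pr(Y>\bar p)\ \le\ \gamma n\,\bar p\,w(\bar p).
\]
This is the first assertion.

For the second, \eqref{taylor} and \eqref{gini} give $\E A(P)=(1-\gamma)n\,\E P$. The function $A(p)-(1-\gamma)np$ is concave and vanishes at $0$, so its sign can change only from positive to negative. Its integral against $f$ over $(0,1)$ is zero. Its integral against $f$ over any interval that starts at $0$ is therefore nonnegative.
\end{proof}

\subsection{Equation \ref{gini} Derivation}\label{app:gini}

The density of $P$ is $f(t)=t^{k-1}(1-t)^{n-k-1}/\mathrm B(k,n-k)$. Since the derivative of $t(1-t)f(t)$ is $(k-nt)f(t)$, we have
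\[
\E\big[(P-\E P)\one\{P>t\}\big]=\frac{t(1-t)f(t)}{n}.
\]
By the symmetry of $P$ and $P'$,
\[
\E(P-P')^+=2\,\E\big[(P-\E P)\one\{P>P'\}\big]=\frac2n\int_0^1t(1-t)f(t)^2\,dt=\frac{2\,\mathrm B(2k,2n-2k)}{n\,\mathrm B(k,n-k)^2}.
\]
Substituting
\[
\mathrm B(k,n-k)=\frac{n}{k(n-k)\binom nk},\qquad \mathrm B(2k,2n-2k)=\frac{n}{2k(n-k)\binom{2n}{2k}},
\]
and dividing by $\E P=k/n$ gives the value of $\gamma$ in \eqref{gamma}.

\end{document}
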